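# Sparse Recovery from Matrix–Vector Products: Two sharp isometry thresholds for deterministic algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many products with $\Phi$ and $\Phi^\top$ a *deterministic* algorithm needs to recover an $s$-sparse $x^*\in\Re^n$ from $y=\Phi x^*+e$, given that $\delta_{2s}\le\delta$. Garg and Khandekar showed that logarithmically many suffice when $\delta<1/3$. For fixed $\delta$ and $n\ge4s$, we prove that the answer changes at

$$\delta=\frac1{\sqrt2}\approx0.7071\qquad\text{and}\qquad\delta=\delta_*:=\frac{7+4\sqrt2}{17}\approx0.7445 .$$

Below $1/\sqrt2$, a number of products logarithmic in the accuracy suffices. Between the thresholds, $\Theta(s)$ products are necessary and sufficient. Above $\delta_*$, recovery that is stable under noise takes $\Theta(n)$ products, and noiseless recovery takes $\Omega(\sqrt{n/s})$. The lower bounds use no complexity assumption. The logarithmic algorithm does linear work per product, while the $O(s)$ algorithm uses exhaustive search between products.

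## 1. Introduction

In large sparse recovery problems, the matrix $\Phi\in\Re^{m\times n}$ is often available only through routines that compute $\Phi v$ and $\Phi^\top u$. We call either computation a *product*. The standard assumption on $\Phi$ bounds its isometry constant $\delta_{2s}$, the least $\delta$ for which

$$(1-\delta)\|v\|^2\le\|\Phi v\|^2\le(1+\delta)\|v\|^2\quad\text{for all $2s$-sparse }v. \tag{1}$$

**The question.** Garg and Khandekar (2009) compare recovery algorithms by the isometry condition they need and the number of iterations they take, pricing iterations in products. Three kinds of iteration bound stand out in their table: logarithmic in the precision, linear in $s$, and unbounded. Their algorithm `GraDeS` is of the first kind and needs $\delta_{2s}<1/3$.

How far can $1/3$ be raised if the number of products must stay logarithmic? How far if it may be linear in $s$? We answer both questions for deterministic algorithms.

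**Known guarantees.** Iterative hard thresholding is now known to succeed when $\delta_{3s}<(\sqrt5-1)/2$ (Zhao & Luo, 2023). Orthogonal matching pursuit succeeds in $O(s)$ iterations under an isometry condition of higher order (Zhang, 2011). Fast first-order methods are known under various other hypotheses (Agarwal et al., 2012; Roulet et al., 2020; Kelner et al., 2022). For $\ell_1$-minimization, the condition $\delta_{2s}<1/\sqrt2$ is sufficient (Cai & Zhang, 2014) and its constant is optimal (Davies & Gribonval, 2009).

**Known limitations.** The examples of Davies and Gribonval (2009) and Liu and Barber (2018) defeat particular decoders or thresholding schemes. Lin et al. (2026) prove conditional hardness of sparse least squares in terms of the restricted condition number. Price and Woodruff (2012) count measurements that the algorithm designs itself. Braverman et al. (2020) count products, but for regression without sparsity. None of these locates an isometry constant at which the number of products must jump.

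*Table 1.* Products needed by deterministic algorithms to reach error $D\eta$ when $\|e\|\le\eta$. Here $n\ge4s$, the number of rows is unrestricted, $\delta$ is fixed, and $D$ is a sufficiently large constant depending on $\delta$.

| Range of $\delta$ | Necessary | Sufficient |
|---|---|---|
| $\delta<1/\sqrt2$ | – | $O(\log(2+\lVert y\rVert/\eta))$ |
| $1/\sqrt2<\delta<\delta_*$ | $\Omega(s)$, even if $e=0$ | $O(s)$, with exhaustive search |
| $\delta_*<\delta<1$ | $\Omega(n)$; $\Omega(s+\sqrt{n/s})$ if $e=0$ | $n$: read all columns and search |

**Our results and techniques.** Table 1 summarizes the results. The constant $1/3$ can be raised to $1/\sqrt2$, and no deterministic algorithm with $o(s)$ products goes further. With $O(s)$ products it can be raised to $\delta_*$, and no budget independent of $n$ goes further.

The lower bounds use resisting oracles in the sense of Nemirovski and Yudin (1983). The usual device of rotating the solution away from the queries is unavailable, because rotations destroy sparsity. We instead round to a vertex of a polytope, as in discrepancy theory (Beck & Fiala, 1981).

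At the first threshold we round the signal, which hides a kernel vector of the Davies–Gribonval type from all queries. At the second we hide the signal in the kernel of all rows but one, and in the noiseless case we round the oracle's answers. Ding et al. (2020) also plant a sparse kernel vector, to study the certification of (1).

The $O(s)$ algorithm repeatedly guesses a signal that the data do not refute, and reads the columns carrying most of its weight. The key step, Lemma 3.3, shows that a long run of guesses without progress forces $\delta$ to be nearly $\delta_*$ or larger.

## 2. The hard instances and their properties

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector, and $\mathbf 1_T$ for the indicator of a set $T$. The vector $x_T$ agrees with $x$ on $T$ and vanishes elsewhere. The orthogonal projection onto a subspace $V$ is $P_V$. The operator $H_k$ keeps $k$ entries of largest magnitude and zeroes the rest.

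**Definition 2.1** *An algorithm is given $m,n,s,\delta$, a vector $y$ and a number $\eta\ge0$. It is promised that $\delta_{2s}\le\delta$ and that $\|y-\Phi x^*\|\le\eta$ for an $s$-sparse $x^*$. It accesses $\Phi$ only through exact products. Each query, and the output $\hat x$, is an arbitrary deterministic function of the input and the earlier answers. The algorithm is $D$-stable if $\|\hat x-x^*\|\le D\eta$ whenever the promise holds.*

An algorithm that makes at most $q$ products under the promise can be extended to all inputs with the same budget. We assume this has been done.

Put $\kappa=(1+\delta)/(1-\delta)$. After division of $\Phi$ by $\sqrt{1+\delta}$, condition (1) becomes

$$\|v\|^2/\kappa\le\|\Phi v\|^2\le\|v\|^2\quad\text{for all $2s$-sparse }v. \tag{2}$$

We use the constants $\theta=1-1/\sqrt2$ and $\beta=\sqrt2-1$, which satisfy

$$\beta=1-2\theta=\sqrt2\,\theta=\frac{\theta}{1-\theta},\qquad 1-\beta^2=2\beta .$$

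The thresholds $1/\sqrt2$ and $\delta_*$ correspond to

$$\kappa_1=\frac1{\beta^2}=3+2\sqrt2,\qquad \kappa_2=\frac{1+\beta^2}{\beta^2}=\frac2\theta=4+2\sqrt2 .$$

**Noiseless recovery.** Say that an algorithm is *defeated* if there are a matrix $\Phi$ with $\delta_{2s}\le\delta$ and a nonzero $s$-sparse $x^*$ such that, on $y=\Phi x^*$ and $\eta=0$, its error is at least $\|x^*\|/2$.

**Theorem 2.2** *Let $1/\sqrt2<\delta<1$ and $n\ge4s$. Every deterministic algorithm making at most $(1/\kappa_1-1/\kappa)s-2$ products is defeated.*

**Theorem 2.3** *For $\delta_*<\delta<1$ there is $c=c(\delta)>0$ such that, for all $s\ge1$ and $n\ge4s$, every deterministic algorithm making at most $c\sqrt{n/s}$ products is defeated.*

**Recovery with noise.** Above $\delta_*$, stability costs a constant fraction of the price of reading every column.

**Theorem 2.4** *For $\delta_*<\delta<1$ there is $c=c(\delta)>0$ such that, for every $D\ge1$, each deterministic $D$-stable algorithm makes more than $cn/D^2-s-1$ products in the worst case.*

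Theorem 2.4 gives $\Omega(n)$ when $s\le cn/(2D^2)$, and Theorem 2.2 gives $\Omega(n)$ for the remaining $s\le n/4$.

All our instances have at most $3n$ rows. They also yield wide instances. Suppose $Cs\log(n/s)\le m\le n$ for a large constant $C$. Take the direct sum of a hard instance on $\lfloor m/6\rfloor$ columns with a fixed matrix satisfying (1), for example a suitable Gaussian sample. The three bounds then hold for $m\times n$ matrices, with $\lfloor m/6\rfloor$ in place of $n$.

### 2.1. Proof of Theorem 2.2

We use normalization (2). Let $q\ge0$ be the budget and $r=q+2$, so that $2\le r\le(\beta^2-1/\kappa)s$. Put

$$n_0=\lfloor(s-r)/\theta\rfloor\le n,\qquad \sigma=\theta n_0 .$$

Then $s/2\le s-r-1\le\sigma\le s-r$.

Give the algorithm $y=\theta\mathbf 1_{[n_0]}\in\Re^n$ and answer every query as if $\Phi=I$. Let $V$ be the span of $y$, the queries and the output $\hat x$. Thus $\dim V\le r$. The polytope

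$$\{x\in[0,1]^{n_0}\times\{0\}^{n-n_0}\ :\ x-y\perp V\}$$

contains $y$. Let $x^*$ be one of its vertices. At most $r$ entries of $x^*$ lie strictly between $0$ and $1$. Since $x^*-y\perp y$, the entries sum to $\sigma$. Hence $x^*$ has at most $\sigma+r\le s$ nonzero entries.

Put $\xi=x^*-y$, which is nonzero because $n_0>s$, and define

$$\Phi=I-\xi\xi^\top/\|\xi\|^2 .$$

This symmetric matrix fixes $V$ pointwise. It is therefore consistent with all the answers, and $\Phi x^*=\Phi y=y$.

The upper bound in (2) is clear. For the lower bound, let $v$ have support $S$ with $|S|\le2s$. By Cauchy–Schwarz, $\|\Phi v\|^2\ge\|v\|^2\,\|\xi_{S^c}\|^2/\|\xi\|^2$. All but $r$ of the first $n_0$ entries of $\xi$ have magnitude at least $\theta$. Also $\|\xi\|^2=\|x^*\|^2-\|y\|^2\le\sigma(1-\theta)$. Therefore

$$\frac{\|\xi_{S^c}\|^2}{\|\xi\|^2}\ \ge\ \frac{(n_0-2s-r)\theta^2}{\sigma(1-\theta)}\ =\ \beta^2-\frac{\theta^2}{1-\theta}\cdot\frac{2s+r-2\sigma}{\sigma}\ \ge\ \beta^2-\frac rs\ \ge\ \frac1\kappa .$$

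Here we used $\theta^2/(1-\theta)<1/8$, $\ 2s+r-2\sigma\le3r+2\le4r$, and $\sigma\ge s/2$.

Finally, $\hat x-y\in V$ is orthogonal to $\xi$, so $\|\hat x-x^*\|\ge\|\xi\|$. Since $\|y\|^2=\theta\sigma$ and $\|x^*\|^2\ge\sigma^2/s\ge\sigma/2$, we have $\|\xi\|^2\ge(1-2\theta)\|x^*\|^2\ge\|x^*\|^2/4$. ∎

### 2.2. The quadratic form at the second threshold

For a unit vector $\zeta\in\Re^n$, let

$$Q_\zeta(v)=\|v\|^2-\langle v,\zeta\rangle^2+\frac{\langle v,\mathbf 1\rangle^2}{2s}.$$

**Lemma 2.5** *Let $|T|=s$, and suppose the angle between $\zeta$ and $\mathbf 1_T$ has sine at most $\epsilon$. Then $(\theta-\epsilon)\|v\|^2\le Q_\zeta(v)\le2\|v\|^2$ for all $2s$-sparse $v$.*

*Proof.* The upper bound follows from $\langle v,\mathbf 1\rangle^2\le2s\|v\|^2$.

Projections onto two lines differ in operator norm by the sine of their angle. So it suffices to prove the lower bound for $\zeta=\mathbf 1_T/\sqrt s$ and $\epsilon=0$. With $a=\langle v,\mathbf 1_T\rangle/\sqrt s$ and $b=\langle v,\mathbf 1_{T^c}\rangle/\sqrt s$, the claim reads

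$$a^2-\tfrac12(a+b)^2\le\|v\|^2/\sqrt2 .$$

If $|a|\le|b|$, then $a^2\le\|v\|_1^2/(4s)\le\|v\|^2/2$, which suffices. Otherwise, let $v$ have $\tau s$ nonzero entries in $T$, where $0<\tau\le1$. Cauchy–Schwarz and $|a|>|b|$ give

$$\|v\|^2\ge\frac{a^2}\tau+\frac{b^2}{2-\tau}\ge a^2+b^2 .$$

The form $a^2-\frac12(a+b)^2$ has eigenvalues $\pm1/\sqrt2$, and the claim follows. ∎

Now let $\kappa>\kappa_2=2/\theta$. For the next two proofs, fix $\epsilon=\epsilon(\delta)\in(0,1/10]$ such that

$$(\sqrt2+2\epsilon)^2\le\kappa\,(\sqrt{\theta-\epsilon}-2\epsilon)^2 .$$

It is enough to build matrices satisfying

$$\Big|\,\|\Phi v\|-\sqrt{Q_\zeta(v)}\,\Big|\le2\epsilon\|v\|\quad\text{for all $2s$-sparse }v, \tag{3}$$

with $\zeta$ as in Lemma 2.5. Indeed, multiplying $\Phi$, $y$ and all answers by the fixed number $\sqrt{1+\delta}/(\sqrt2+2\epsilon)<1$ then gives (1) and does not increase the noise.

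### 2.3. Proof of Theorem 2.3

Let $N=\lfloor n/s\rfloor$, and suppose the budget is $q\le\epsilon\sqrt N/4$. Take disjoint sets $T_1,\dots,T_N$ of size $s$, and let $B\in\Re^{n\times N}$ have columns $\mathbf 1_{T_j}/\sqrt s$. We use

$$\Phi=\begin{pmatrix}AB^\top\\ I-BB^\top\\ \mathbf 1^\top/\sqrt{2s}\end{pmatrix},\qquad y=\begin{pmatrix}0\\0\\ \sqrt{s/2}\end{pmatrix}, \tag{4}$$

where $A\in\Re^{(N+q)\times N}$ is chosen adaptively. A product with $\Phi$ or $\Phi^\top$ needs one product with $A$ or $A^\top$. If column $j$ of $A$ is zero, then $\Phi\mathbf 1_{T_j}=y$.

**The oracle.** It maintains a matrix $\tilde A$, the span $V\subseteq\Re^N$ of the queries to $A$, and a set of *marked* coordinates. Initially $\tilde A=0$, $V=\{0\}$, and nothing is marked.

Every query is answered using $\tilde A$. Before answering a query $Av$ with $v\notin V$, the oracle performs the following update, say the $t$-th.

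1. Let $u_t$ be the normalized component of $v$ orthogonal to $V$, and let $V'=V+\mathrm{span}(v)$. Mark every $k$ with $\|P_{V'}e_k\|>\epsilon$.
2. Choose a vertex $w_t$ of the polytope of vectors $w\perp V$ such that:
   - $w(k)=u_t(k)$ for marked $k$;
   - $w(k)$ lies between $0$ and $\epsilon\,\mathrm{sign}\,u_t(k)$ for unmarked $k$, where $\mathrm{sign}\,0=1$;
   - $w$ and $u_t$ have the same $\ell_1$ norm on the unmarked coordinates.
3. Mark the support of $w_t$. Choose a unit vector $f_t$ orthogonal to all earlier $f_i$ and all earlier queries to $A^\top$. Add $f_tw_t^\top$ to $\tilde A$, and replace $V$ by $V'$.

The polytope contains $u_t$, because $|u_t(k)|\le\|P_{V'}e_k\|\le\epsilon$ for unmarked $k$. Its last condition is linear, since the signs are fixed.

**Few coordinates are marked.** The unmarked entries of $w$ are subject to $t$ equations. At a vertex, at most $t$ of them lie strictly inside their intervals. At most $\sqrt N/\epsilon$ of them have magnitude $\epsilon$, since $\|u_t\|_1\le\sqrt N$. Step 1 marks at most $q/\epsilon^2$ coordinates in total, since $\sum_k\|P_Ve_k\|^2=\dim V$.

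If $q\ge1$, then $\epsilon\sqrt N\ge4$, and the number of marked coordinates is at most

$$q^2+\frac{q\sqrt N}\epsilon+\frac q{\epsilon^2}\le\frac N{16}+\frac N4+\frac N{16}.$$

If $q=0$, none is marked. In both cases at least two coordinates stay unmarked.

**The rounding error is small.** For every $k$,

$$\sum_t\big(w_t(k)-u_t(k)\big)^2\le2\epsilon^2. \tag{5}$$

Indeed, the updates that leave $k$ unmarked have $w_t(k)=0$, and by step 1 they contribute at most $\epsilon^2$ in total. The update that marks $k$ contributes at most $\epsilon^2$. Later updates contribute nothing.

**Completing the matrix.** When the algorithm stops, take any unmarked $j$. Let $\Pi$ be the projection onto $(V+\mathrm{span}(e_j))^\perp$. The $f_t$ and the queries to $A^\top$ number at most $q$ altogether, so there is an isometry $F$ from $\Re^N$ into their orthogonal complement. Put

$$A=\sum_tf_tw_t^\top+F\Pi,\qquad A^\circ=\sum_tf_tu_t^\top+F\Pi .$$

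A query to $A$ is annihilated by $\Pi$ and by every later $w_t^\top$. A query to $A^\top$ is annihilated by $F^\top$ and by every later $f_t^\top$. So $A$ is consistent with all answers. Moreover $Ae_j=0$, and hence $\Phi\mathbf 1_{T_j}=y$.

Let $z$ be the normalized component of $e_j$ orthogonal to $V$. Its angle with $e_j$ has sine $\|P_Ve_j\|\le\epsilon$, and

$$A^{\circ\top}A^\circ=P_V+\Pi=I-zz^\top .$$

With $A^\circ$ in place of $A$, the matrix (4) would therefore satisfy $\|\Phi v\|^2=Q_{Bz}(v)$. By (5), the columns of $A-A^\circ$ have norm at most $\sqrt2\epsilon$. For $2s$-sparse $v$ we have $\|B^\top v\|_1\le\|v\|_1/\sqrt s\le\sqrt2\|v\|$. Thus $\|(A-A^\circ)B^\top v\|\le2\epsilon\|v\|$, which proves (3) with $\zeta=Bz$.

Two choices of $j$ give two valid instances with the same transcript. Their signals have norm $\sqrt s$ and are at distance $\sqrt{2s}$. The output is at distance at least $\sqrt{s/2}$ from one of them. ∎

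### 2.4. Proof of Theorem 2.4

Let $\epsilon'=\epsilon/D$, and suppose the budget $q$ satisfies $q+1+s\le\epsilon'^2n$. Give the algorithm $y=(0,\sqrt{s/2})\in\Re^{n+1}$ and $\eta=\epsilon'\sqrt s$. Answer as if $\Phi$ were the identity with the row $\mathbf 1^\top/\sqrt{2s}$ appended.

Let $V\subseteq\Re^n$ be spanned by the output, the queries to $\Phi$, and the first $n$ coordinates of the queries to $\Phi^\top$. For a uniformly random set $T$ of size $s$,

$$\mathbb E\,\mathbf 1_T\mathbf 1_T^\top\preceq\frac snI+\frac{s^2}{n^2}\mathbf 1\mathbf 1^\top,\qquad\text{so}\qquad\mathbb E\|P_V\mathbf 1_T\|^2\le\frac{s(q+1+s)}n\le\eta^2 .$$

Fix $x^*=\mathbf 1_T$ with $\|P_Vx^*\|\le\eta$. Let $\zeta$ be the normalized component of $x^*$ orthogonal to $V$, and put

$$\Phi=\begin{pmatrix}I-\zeta\zeta^\top\\ \mathbf 1^\top/\sqrt{2s}\end{pmatrix}.$$

This matrix is consistent with the answers, and $\|\Phi v\|^2=Q_\zeta(v)$, so (3) holds. Also $\|y-\Phi x^*\|=\|P_Vx^*\|\le\eta$. But $\hat x\in V$, so

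$$\|\hat x-x^*\|\ge\sqrt{(1-\epsilon'^2)s}>\epsilon\sqrt s=D\eta .$$

The theorem follows with $c=\epsilon^2$. ∎

## 3. Two algorithms and their properties

The following results show that neither threshold can be lowered.

**Theorem 3.1** *For $\delta<\delta_*$ there are $C$ and $D$, depending only on $\delta$, such that Algorithm 1 with a suitable $\epsilon=\epsilon(\delta)$ is $D$-stable and makes at most $Cs$ products. In particular, it recovers $x^*$ exactly when $\eta=0$.*

**Theorem 3.2** *For $\delta<1/\sqrt2$ there are $C$ and $D$, depending only on $\delta$, such that for every $\eta>0$, Algorithm 2 with a suitable $\epsilon=\epsilon(\delta)$ reaches error at most $D\eta$ using at most $C\log(2+\|y\|/\eta)$ products. It performs $O(m+n)$ other operations per product.*

In this section we divide $\Phi$, $y$ and $\eta$ by $\sqrt{1+\delta}$, so that (2) holds. In both theorems $\sqrt\kappa<3$.

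### 3.1. Proof of Theorem 3.1

The algorithm maintains a set $U$ of columns. Let $P$ be the projection onto the span of $y$ and these columns. The products $\Phi^\top y$, $\Phi e_j$ and $\Phi^\top(\Phi e_j)$ for $j\in U$ determine the whole matrix $P\Phi$.

Call an $s$-sparse vector $x$ *plausible* if $\|y-P\Phi x\|\le\eta$ and

$$\|P\Phi v\|\ge\|v\|/\sqrt\kappa-\eta\quad\text{for every $2s$-sparse $v$ with }v_{U^c}=x_{U^c}. \tag{6}$$

Deciding plausibility takes no further products. The true signal is always plausible. Indeed, $Py=y$ gives the first condition. For the second, $v_{U^c}=x^*_{U^c}$ implies $(I-P)\Phi v=(I-P)(\Phi x^*-y)$, which has norm at most $\eta$.

For a parameter $\epsilon\le1/45$, let $k(z)$ be the least $k$ with $\|z-H_k(z)\|\le\epsilon\|z\|$.

> **Algorithm 1** (Guess and read)
>
> Set $U\leftarrow\emptyset$ and compute $\Phi^\top y$.
>
> **while** no $s$-sparse $x$ supported in $U$ has $\|y-\Phi x\|\le(1+1/\epsilon)\eta$ **do**
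>
> - Choose a plausible $x$ minimizing $k=k(x_{U^c})$.
> - Add the support of $H_k(x_{U^c})$ to $U$, making two products per new column.
>
> Return an $x$ that passes the test.

By (2), the output has error at most $3(2+1/\epsilon)\eta$. It remains to bound $|U|$.

Let $U_t$ and $P_t$ be the values at the start of iteration $t$, and let $x_t$ be the guess. Write

$$z_t=(x_t)_{U_t^c},\qquad h_t=H_{k(z_t)}(z_t),\qquad\rho_t=\|x^*_{U_t^c}\|.$$

If iteration $t$ is executed, then $x^*_{U_t}$ has failed the test, so $\eta<\epsilon\rho_t$. We claim that

$$\rho_t/5\le\|z_t\|\le4\rho_t,\qquad\|x_t-x^*\|\le5\rho_t . \tag{7}$$

Apply (6) to $v=x_t-x^*_{U_t}$. Since $\|P_t\Phi v\|\le\rho_t+2\eta$, we get $\|v\|\le3(\rho_t+3\eta)\le4\rho_t$. This gives both upper bounds.

For the lower bound, the images of $\Phi(x_t-x^*)$ under $P_t$ and $I-P_t$ have norms at most $2\eta$ and $\|z_t\|+\eta$ respectively. By (2), $\|x_t-x^*\|\le3\|z_t\|+9\eta$. Hence $\rho_t\le4\|z_t\|+\rho_t/5$, which proves (7).

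**Lemma 3.3** *Let $\kappa<\kappa_2$, let $\epsilon$ be small enough in terms of $\kappa$, and put $M=\lceil21000/\epsilon^4\rceil$. If iterations $t_0,\dots,t_0+M$ are executed, then $\rho_{t_0+M}\le\rho_{t_0}/2$.*

*Proof.* Suppose not, and rescale $y$, $x^*$ and $\eta$ so that $\rho_{t_0}=1$. All indices below lie in $[t_0,t_0+M]$, and all constants in $O(\cdot)$ are absolute. We have $\eta\le\epsilon$, and (7) gives

$$\tfrac1{11}\le\|h_t\|\le4,\qquad\|z_t-h_t\|\le4\epsilon,\qquad\|(x_t)_{U_{t_0}^c}\|\le6 .$$

Split $\Phi h_t=p_t+r_t$, where $p_t=P_t\Phi h_t$. Both parts have norm at most $4$. The $h_t$ have disjoint supports outside $U_{t_0}$. The $r_t$ are mutually orthogonal, because $r_t$ lies in the range of $P_{t+1}-P_t$. Furthermore,

$$\Phi x_t=P_t\Phi x_t+(I-P_t)\Phi z_t=y+r_t+O(\epsilon). \tag{8}$$

*Choosing two guesses.* Cover $[0,4]^2$ by at most $25/\epsilon^2$ squares of side $\epsilon$. One square contains the point $(\|h_t\|,\|r_t\|)$ for at least $840/\epsilon^2$ indices. Let $t$ be the last of these. By Bessel's inequality,

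$$\sum_i\big(\langle p_t,r_i\rangle^2+\langle x_t,h_i\rangle^2\big)\le16\cdot16+16\cdot36=832 .$$

So some index $i<t$ of the same square satisfies

$$|\langle p_t,r_i\rangle|\le\epsilon,\qquad|\langle x_t,h_i\rangle|\le\epsilon . \tag{9}$$

Put $a=\|h_t\|$. Then $\|h_i\|=a+O(\epsilon)$ and $\|r_i\|=\|r_t\|+O(\epsilon)$.

*Refuting the later guess.* The vector $x_i'=x_i-z_i+h_i$ is supported in $U_t$ and is within $4\epsilon$ of $x_i$. Define

$$v=\theta(z_t+h_i)+(1-\theta)(x_t-x_i').$$

Its support lies in the union of the supports of $x_t$ and $x_i$, and it agrees with $x_t$ outside $U_t$. So (6) applies to it. By (9) and $1-2\theta=\beta$, we have $\langle v,h_i\rangle=-\beta\|h_i\|^2+O(\epsilon)$. Hence

$$\|v\|^2\ge\|z_t\|^2+\frac{\langle v,h_i\rangle^2}{\|h_i\|^2}\ge(1+\beta^2)a^2-O(\epsilon). \tag{10}$$

On the other hand, (8) at index $i$ and $P_t\Phi x_t=y+O(\epsilon)$ give

$$P_t\Phi v=\theta(p_t+p_i+r_i)-(1-\theta)r_i+O(\epsilon)=\theta(p_t+p_i)-\beta r_i+O(\epsilon).$$

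Now $r_i\perp p_i$, and $r_t$ is orthogonal to $p_t$, $p_i$ and $r_i$. Using (9), $\beta^2=2\theta^2$, and finally (2), we obtain

$$\begin{aligned}\|P_t\Phi v\|^2&=\theta^2\big(\|p_t+p_i\|^2+\|r_i\|^2+\|r_t\|^2\big)+O(\epsilon)\\&=\theta^2\|\Phi(h_t+h_i)\|^2+O(\epsilon)\\&\le\beta^2a^2+O(\epsilon).\end{aligned} \tag{11}$$

Since $a\ge1/11$, inequalities (6), (10) and (11) yield

$$\frac1\kappa\le\frac{\beta^2}{1+\beta^2}+O(\epsilon)=\frac1{\kappa_2}+O(\epsilon).$$

This is false for small $\epsilon$. ∎

We now count the columns read. Let $M'=M\lceil\log_2(1/\epsilon)\rceil$, and let $s_t$ be the number of nonzero entries of $x^*$ outside $U_t$. Because $x^*$ is plausible, iteration $t$ adds at most $k(x^*_{U_t^c})\le s$ columns. By (7), it adds at least one.

If iteration $t+M'$ is executed, Lemma 3.3 gives $\rho_{t+M'}\le\epsilon\rho_t$. So deleting $s_t-s_{t+M'}$ entries of $x^*_{U_t^c}$ leaves at most an $\epsilon$ fraction of its norm, which means that

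$$k(x^*_{U_t^c})\le s_t-s_{t+M'} .$$

These bounds telescope to at most $M's$. The loop therefore ends, and its last $M'$ iterations add at most $M's$ further columns. The total number of products is at most $4M's+1$. ∎

### 3.2. Proof of Theorem 3.2

We may assume $\delta>0$. We first need a robust form of the theorem of Cai and Zhang (2014), and we follow their sparse decomposition argument.

**Lemma 3.4** *If $\kappa<\kappa_1$, there are $C_1,C_2>0$ depending only on $\kappa$ such that, for every $x$ and every $s$-sparse $x^*$,*

$$\|x-x^*\|\le C_1\frac{\|x\|_1-\|x^*\|_1}{\sqrt s}+C_2\|\Phi(x-x^*)\| .$$

*Proof.* Theorem 4.25 of Foucart and Rauhut (2013) gives this conclusion, with $C_1=(1+\omega)^2/(1-\omega)$ and $C_2=(3+\omega)C_0/(1-\omega)$, provided that $0<\omega<1$ and

$$\|h_T\|\le\omega\|h_{T^c}\|_1/\sqrt s+C_0\|\Phi h\|\quad\text{for all $h$ and }|T|\le s. \tag{12}$$

It suffices to check (12) when $T$ indexes the $s$ largest entries of $h$. Let $\tau=\max(\|h_{T^c}\|_\infty,\|h_{T^c}\|_1/s)$. The polytope $\{\|u\|_\infty\le\tau,\ \|u\|_1\le s\tau\}$ has $s$-sparse vertices. So $h_{T^c}=\mathbb Eu$ for a random $s$-sparse $u$, supported in $T^c$, with $\|u\|^2\le s\tau^2$. Expanding and using $1-\beta^2=2\beta$,

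$$\mathbb E\|\Phi(h_T+\beta u)\|^2-\beta^2\,\mathbb E\|\Phi(\beta h_T-u)\|^2=2\beta(1+\beta^2)\langle\Phi h_T,\Phi h\rangle\le\|h_T\|\,\|\Phi h\| .$$

By (2), the left side is at least $(1/\kappa-\beta^4)\|h_T\|^2-\beta^2(1-1/\kappa)s\tau^2$. Also $1/\kappa-\beta^4>\beta^2(1-\beta^2)>1/8$. With $\omega^2=(1-1/\kappa)/(1-\beta^2)<1$, it follows that

$$\|h_T\|\le\omega\sqrt s\,\tau+8\|\Phi h\| .$$

Either $\tau=\|h_{T^c}\|_1/s$, or $\sqrt s\,\tau\le\|h_T\|$. In both cases (12) holds with $C_0=8/(1-\omega)$. ∎

Let $S_\lambda$ denote coordinatewise soft thresholding at level $\lambda$. Algorithm 2 is a restarted conditional gradient method (Frank & Wolfe, 1956) whose inner step is a shrunken `GraDeS` step. Roulet et al. (2020) also use restarts for sparse recovery. Choose $\epsilon\le1/4$ such that

$$\big(4C_1+C_2+C_2^2/(2C_1)\big)\,\epsilon\le1/4,$$

and put $\alpha=\epsilon^6/8$.

> **Algorithm 2** (Averaged sparsification)
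>
> Set $x_0\leftarrow0$ and $R\leftarrow3(\|y\|+\eta)$.
>
> **while** $\epsilon R\ge\eta$ **do**
>
> - Set $x\leftarrow x_0$ and $\lambda\leftarrow R/(2\epsilon\sqrt s)$.
> - Repeat $\lceil\alpha^{-1}\ln(2/\epsilon^2)\rceil$ times: set $a\leftarrow H_s\big(S_\lambda\big(x_0+\tfrac1{2\epsilon^2}\Phi^\top(y-\Phi x)\big)\big)$, then $x\leftarrow(1-\alpha)x+\alpha a$.
> - Set $x_0\leftarrow H_s(x)$ and $R\leftarrow R/2$.
>
> Return $x_0$.

We show that $\|x_0-x^*\|\le R$ is an invariant of the outer loop. It holds initially by (2). Consider one pass, rescaled so that $R=1$ and $\eta\le\epsilon$. Define the convex function

$$g(a)=\epsilon\,\frac{\|a\|_1-\|x_0\|_1}{\sqrt s}+\epsilon^2\|a-x_0\|^2 .$$

With $d=\|a-x_0\|$, the sparsity of $x_0$ gives $g(a)\ge\epsilon^2d^2-\epsilon d\ge-1/4$. Also $g(x_0)=0$ and $g(x^*)\le2\epsilon$.

Let $r=y-\Phi x$. As in Lemma 2.4 of Garg and Khandekar (2009), the step solves a separable problem: $a$ minimizes $g(a)-\langle r,\Phi a\rangle$ over $s$-sparse vectors. Indeed, the best value of each coordinate is its soft-thresholded value, and using it in place of zero saves $\epsilon^2$ times its square.

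Let $\bar g$ start at $0$ and follow the update $\bar g\leftarrow(1-\alpha)\bar g+\alpha g(a)$. By convexity, $\bar g\ge g(x)$. Define

$$J=\tfrac12\|r\|^2+\bar g,\qquad J^*=\tfrac12\|y-\Phi x^*\|^2+g(x^*)\in[-\tfrac14,1].$$

Initially $J\le1$. Whenever $J\le2$, we have $\|r\|\le2.2$. Comparing $a$ with $x_0$ then gives $\epsilon^2d^2\le(\|r\|+\epsilon)d$, so $d\le3/\epsilon^2$. Consequently

$$\|\Phi(a-x)\|\le d+\|\Phi x_0-y\|+\|r\|\le4/\epsilon^2 .$$

Comparing $a$ with $x^*$ and using convexity of the square error, the next value of $J$ satisfies

$$\begin{aligned}J^+&=J+\alpha\big(g(a)-\bar g-\langle r,\Phi(a-x)\rangle\big)+\tfrac12\alpha^2\|\Phi(a-x)\|^2\\&\le J+\alpha(J^*-J)+8\alpha^2/\epsilon^4\\&=(1-\alpha)J+\alpha(J^*+\epsilon^2).\end{aligned}$$

Thus $J\le2$ persists, and $J\le J^*+2\epsilon^2$ at the end of the inner loop. At that point,

$$\tfrac12\|r\|^2+\epsilon\,\frac{\|x\|_1-\|x^*\|_1}{\sqrt s}\le4\epsilon^2 .$$

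Lemma 3.4 and the choice of $\epsilon$ now give

$$\|x-x^*\|\le C_1\Big(4\epsilon-\frac{\|r\|^2}{2\epsilon}\Big)+C_2(\|r\|+\epsilon)\le\frac14 .$$

Hence $\|H_s(x)-x^*\|\le2\|x-x^*\|\le1/2$, which restores the invariant.

The algorithm stops after $O(\log(2+\|y\|/\eta))$ passes, with error at most $R<\eta/\epsilon$. Each inner step uses two products and, with linear-time selection, $O(m+n)$ other operations. ∎

## 4. Conclusions

For deterministic algorithms that access $\Phi$ through products, a logarithmic guarantee like that of `GraDeS` extends to every $\delta<1/\sqrt2$ and to no $\delta>1/\sqrt2$. A guarantee independent of $n$ extends to every $\delta<(7+4\sqrt2)/17$ and to no $\delta$ above that value. Between the two, the cost is $\Theta(s)$.

These are bounds on products, and they do not bound the running time of algorithms that inspect a stored matrix directly. Determinism also matters. Without noise, $2s$ Gaussian queries to $\Phi^\top$ determine $x^*$ almost surely for every $\delta<1$, so Theorem 2.3 fails for randomized algorithms.

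We have not determined the cost exactly at either threshold, or the exact noiseless cost above $\delta_*$. We also do not know whether the search in Algorithm 1 can be made efficient.
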